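# OPTIMAL SOLUTIONS OF INFINITELY MANY "PACKING CIRCLES IN A UNIT SQUARE" PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality proofs for packings of $n$ equal circles in a square have so far been available for $n\le 33$ and $n=36$. This paper solves infinitely many further instances exactly. Let $p,q$ be sufficiently large positive integers with $3p^2-q^2=8$, and let $n=((p+1)(q+1)+1)/2$. Then the largest possible minimal distance of $n$ points in the unit square is $\sqrt{p^{-2}+q^{-2}}$. Up to symmetry, the only optimizer is a slightly stretched hexagonal pattern. We also prove that a square of sufficiently large side $L$ contains at most $\frac{2}{\sqrt3}L^2+(1+\frac1{\sqrt3})L+1$ points with mutual distances at least 1. This lowers the linear coefficient 2 of the Groemer–Oler inequality to its best possible value. The proofs use no computer search. They do use compactness, and they give no explicit value for "sufficiently large".

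**Key words.** circle packing, optimality proof, Oler's inequality, Delaunay triangulation, Pell equation

**AMS subject classifications.** 52C15, 52C25, 52A40, 90C26

## 1. Introduction

Markót and Csendes [14] enclosed the optimal packings of 28, 29, and 30 equal circles in a square by a verified interval computation. Markót [13] later reached 31, 32, and 33 circles. Such a computation treats one instance at a time, and its cost grows rapidly with the number of circles.

Here the problem is approached from the side of large instances. The positive solutions of $3p^2-q^2=8$ give the numbers
$$n=\frac{(p+1)(q+1)+1}{2}=5,\ 39,\ 449,\ 5935,\ 81509,\ \dots$$
We determine the optimum and all optimizers for all but finitely many members of this sequence (Theorem 8.1). The main step is an upper bound with the best possible linear term for the number of points in a sufficiently large square (Theorem 6.3).

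The problem and the earlier results are described in §2. In §3 the unused room of a packing is distributed among cells. Sections 4 and 5 bound the room that is lost where a packing changes its orientation and where it meets a side. In §6 these estimates are combined into the upper bound. Section 7 eliminates the remaining local defects, and §8 completes the optimality proof.

## 2. Problem definition and history

Let $m_n$ be the largest possible minimal distance of $n$ points in the unit square. The largest common radius of $n$ non-overlapping circles in the unit square is then $m_n/(2+2m_n)$.

We fix the distance and let the square vary. A *packing* in $Q=[0,L]^2$ is a subset of $Q$ whose points have mutual distances at least 1. Let $N(L)$ be the largest size of such a set. Thus $1/m_n$ is the least $L$ with $N(L)\ge n$.

The instances $n\le 27$ were completed in [15], and $n=36$ was treated in [10]. The instances $28\le n\le33$ were solved within tight tolerances in [13, 14]; see [12] for the verification of contact structures. To our knowledge, no infinite family of instances has been solved. For all $L$, the inequality of Groemer [9] and Oler [17] gives
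$$N(L)\le \tfrac2{\sqrt3}L^2+2L+1.$$

The optimal configurations of this paper are known patterns. For integers $p\le q<\sqrt3\,p$ put
$$L_{p,q}=\frac{pq}{\sqrt{p^2+q^2}},\qquad X_{p,q}=\Big\{L_{p,q}\Big(\frac ip,\frac jq\Big):\ 0\le i\le p,\ 0\le j\le q,\ i+j\text{ even}\Big\}.$$
This is a packing of $n_{p,q}=\lceil (p+1)(q+1)/2\rceil$ points. Nurmela, Östergård, and aus dem Spring [16] combined such patterns with continued fractions to obtain conjecturally optimal packings. Define $\varphi_0$ by $\tan\varphi_0=p/q$. If $\Delta=3p^2-q^2>0$ is fixed and $p\to\infty$, then $L=L_{p,q}$ satisfies
$$pq(\varphi_0-30^\circ)\to\frac\Delta8,\qquad L=\frac{\sqrt3}2p+o(1)=\frac q2+o(1),\qquad \frac2{\sqrt3}L^2=\frac{pq}2+\frac{\Delta}{8\sqrt3}+o(1).\tag{2.1}$$

Several ideas used below come from earlier work.

- The bookkeeping in §3 follows the proof of Oler's inequality by Folkman and Graham [8]. It uses Delaunay triangles of a saturated packing, as in [3].
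- The inequality of §4 is suggested by the classical count of dislocations along a grain boundary [18]. Its test functions play a role like that of the entropies in [6].
- The orientation of a crystal is treated as a function of bounded variation in [5, 11].
- The relevance of coprimality to the rigidity of grid-like packings is known from the torus [4].

Angles are measured in radians, and $1^\circ$ denotes the number $\pi/180$. The sign $\lesssim$ hides an absolute constant. We use the constants
$$\kappa=\tfrac12\big(1-\tfrac1{\sqrt3}\big)=0.2113\ldots,\qquad k_0=\frac{6\kappa\cos30^\circ}{\pi\cos15^\circ}=0.36185\ldots,\qquad k_1=0.3619,\qquad k=0.362.$$

## 3. Cells and their costs

Let $L\ge10$, and let $X$ be a *saturated* packing: every point of $Q$ is at distance less than 1 from $X$. Every packing is contained in a saturated one.

Consider the Voronoi diagram of $X$ in $Q$. If it is degenerate, we dilate $X$ and $Q$ slightly and perturb $X$ generically. We then use a combinatorial type that occurs for arbitrarily small such changes. Two points of $X$ form an *edge* if their regions are adjacent. There are three kinds of *cells*, each with a *cost* $\omega$.

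(i) A Voronoi vertex inside $Q$ gives a Delaunay triangle $T$, with $\omega(T)=\frac2{\sqrt3}|T|-\frac12$. Its circumcentre lies in $Q$, and its circumradius is less than 1. Hence its sides are shorter than 2, and its angles lie between $30^\circ$ and $120^\circ$. The angles opposite to the common side of two triangles have sum at most $180^\circ$.

(ii) A Voronoi vertex on a side of $Q$ gives a *side edge* $e$, oriented counterclockwise. Its cell is the trapezoid between $e$ and its projection $e'$ to that side. The cost is $\omega(e)=\frac2{\sqrt3}\,\text{area}+\frac12(|e'|-1)$.

(iii) A corner of $Q$ and the nearest point of $X$ span an $l_1\times l_2$ rectangle. Its cost is $\frac2{\sqrt3}l_1l_2+\frac12(l_1+l_2)$.

Each edge belongs to two cells. The oriented boundaries of the triangles add up to the chain of side edges, so the areas of the cells add up to $L^2$. By Euler's formula, the total number of triangles and side edges is $2|X|-2$. Therefore
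$$D(X):=\tfrac2{\sqrt3}L^2+2L+1-|X|=\sum_{\rm cells}\omega.\tag{3.1}$$

For an edge $e$ of length $r_e$ put $\varepsilon_e=r_e-1$ and $v_e=r_e^2-1$. The sides of a triangle are denoted by $a\le b\le c$ and the opposite angles by $A\le B\le C$. We write
$$\alpha=60^\circ-A,\qquad \beta=60^\circ-B,\qquad \gamma=C-60^\circ=\alpha+\beta,$$
so that $|\beta|\le\alpha$. Finally, let
$$t(\Gamma)=\frac{\sin\Gamma-\sin60^\circ}{\sqrt3},\qquad W(\theta)=\frac{\sin\theta\cos\theta}{\sqrt3}-\frac{1-\cos\theta}2.$$
The function $t$ is concave on $[60^\circ,120^\circ]$, and $W$ is concave on $[0,60^\circ]$. Both vanish at the ends of these intervals, and $W(30^\circ)=\kappa\cos30^\circ=0.18301\ldots$ Hence
$$t(C)\ge0.147\gamma\quad(C\le90^\circ),\qquad W(\theta)\ge0.3495\min(\theta,60^\circ-\theta).\tag{3.2}$$

**LEMMA 3.1.** (i) *Every triangle satisfies $\omega(T)\ge t(C)+\frac12(\varepsilon_a+\varepsilon_b)$ and $\varepsilon_c\le\varepsilon_a+\varepsilon_b+0.867\gamma$.*

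(ii) *Let a side edge $e$ make the angle $\theta$ with its side, and let $l_e$ be the distance of its nearer endpoint from that side. Then $r_e\le2\cos\theta$ and $\omega(e)\ge W(|\theta|)+\frac12(\varepsilon_e+l_e)$.*

(iii) *All costs are nonnegative, and $\varepsilon_e\lesssim$ the total cost of the two cells of $e$.*

*Proof.* (i) We have $\omega(T)=t(C)+(ab-1)\sin C/\sqrt3$ and $c\le\varepsilon_a+\varepsilon_b+2\sin(C/2)$.

(ii) The endpoints of $e$ lie on a half circle of radius less than 1 with its diameter on the line of the side. If $e$ subtends the angle $2\phi$, then $r_e\le2\sin\phi$ and $|\theta|\le90^\circ-\phi$. In particular $|\theta|\le60^\circ$. The second claim follows from
$$\omega(e)=\tfrac2{\sqrt3}r_e\cos\theta\,\big(l_e+\tfrac12r_e\sin|\theta|\big)+\tfrac12(r_e\cos\theta-1)$$
and $\sin2|\theta|/\sqrt3+\frac12\cos\theta\ge\frac12$.

(iii) An edge that is not a side edge is opposite to a non-obtuse angle in one of its triangles. Apply (i), (ii), and (3.2). □

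## 4. An inequality for the triangles

### 4.1. Admissible functions

A $k$-Lipschitz function $G:\mathbb R\to\mathbb R$ is called *admissible* if
$$G(\theta+60^\circ)+G(\theta-60^\circ)=G(\theta)\quad\text{for all }\theta.\tag{4.1}$$
Then $G(\theta+180^\circ)=-G(\theta)$. Moreover, there is a $60^\circ$-periodic vector function $V_G$ such that $G(\theta)=V_G(\theta)\cdot(\cos\theta,\sin\theta)$.

We extend $G$ from directions to edges. An edge is *special* if it is the longest side of an obtuse triangle whose other two sides are shorter than $\sqrt2$. This triangle is unique, and we denote its obtuse angle by $\Gamma_e$. All other edges are *ordinary*. Put
$$\begin{array}{llll}\eta_e=\frac12(\Gamma_e-60^\circ),& t_e=t(\Gamma_e),& y_e=-\cos\Gamma_e&\text{if $e$ is special},\\[2pt] \eta_e=9^\circ\min(v_e,1),& t_e=0,& y_e=0&\text{if $e$ is ordinary}.\end{array}$$
A special edge has $r_e>\sqrt2$ and $2y_e\le\min(v_e-1,1)$. An ordinary edge has $\eta_e\le0.38\,\varepsilon_e$. For an oriented edge of direction $\theta$ let
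$$G(e)=G(\theta+60^\circ-\eta_e)+G(\theta-60^\circ+\eta_e).$$
Then $G(-e)=-G(e)$, and for every $\theta'$
$$|G(e)-G(\theta')|\le k\big(\eta_e+\max(\eta_e,|\theta-\theta'|)\big).\tag{4.2}$$
For $|\theta-\theta'|\le\eta_e$ this follows by applying (4.1) at $\theta'$. The general case follows from the Lipschitz property.

Let $G(\partial T)$ be the sum of $G$ over the counterclockwise oriented sides of $T$.

**LEMMA 4.1.** *We have $|G(\partial T)|\le k\min(N_1,N_2)$, where*
$$N_1=\eta_a+\eta_b+\max(\eta_a,|\beta-\eta_c|)+\max(\eta_b,|\alpha-\eta_c|),$$
$$N_2=2\eta_a+\max(\alpha+\eta_b+\eta_c,\ 2\eta_b,\ 2\eta_c)+(\beta-\eta_c)_+ .$$

*Proof.* Admissibility is preserved by rotations and reflections. We may therefore assume that $a,b,c$ have the directions $B,-A,0$, and estimate $G(a)+G(b)-G(c)$. Comparing $G(a)$ with $G(60^\circ-\eta_c)$ and $G(b)$ with $G(\eta_c-60^\circ)$ by (4.2) gives $N_1$.

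For $N_2$, replace $G(a)$ by $G(B)$, with an error of at most $2k\eta_a$. Put $g_1(x)=G(x+120^\circ)$, $g_2(x)=G(x+240^\circ)$, and $m=\alpha-\eta_b$. Since $g_1+g_2=-G$, the remaining expression equals
$$\int_m^{\eta_c}g_1'+\int_m^{\alpha+\eta_b}g_2'-\int_{-\eta_c}^{-\beta}g_2'.$$
If $\beta>\eta_c$, bound the last integral by $k(\beta-\eta_c)$ and omit it. In either case the combined integrand is one of $0,g_1',g_2',g_1'+g_2'$ to the right of $m$, and the negative of one of these to the left of $m$. It is thus bounded by $k$. It vanishes outside $[\min(m,-\eta_c),\max(\eta_c,\alpha+\eta_b)]$, and the length of this interval is the maximum in $N_2$. □

### 4.2. The estimate

Across each special edge $e$, let its obtuse triangle give away the amount $t_e$. That is, put $\hat\omega(T)=\omega(T)-t_c$ if $T$ is obtuse with $b<\sqrt2$, and $\hat\omega(T)=\omega(T)+t_a+t_b+t_c$ otherwise. Then $\sum\hat\omega(T)\le\sum\omega(T)$.

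**THEOREM 4.2.** *Every triangle $T$ and every admissible $G$ satisfy $|G(\partial T)|\le\hat\omega(T)$.*

*Proof.* We first collect three facts.

First, $1.38k<\frac12$, and the law of tangents gives
$$(B-A)\tan(C/2)\le 2(b-a)/(a+b)\le\varepsilon_b.\tag{4.3}$$

Second, put $\psi_e=\eta_e-t_e/k$. For a special edge, $\psi_e=\psi(y_e)$, where
$$\psi(y)=15^\circ+\tfrac12\arcsin y-\frac{\sqrt{1-y^2}-\sin 60^\circ}{\sqrt3\,k}.$$
This function is increasing and convex on $[0,\frac12]$. With $y_1=1/(2+2\sqrt2)$,
$$\psi(0)<2.8^\circ,\quad\psi(\sin9^\circ)<9^\circ,\quad\psi(y_1)<10.8^\circ,\quad\psi(0.3)<15.7^\circ,\quad\psi(\tfrac12)=30^\circ.\tag{4.4}$$
By convexity, every edge satisfies
$$\psi_e\le9^\circ+42^\circ y_e,\qquad\eta_e+\psi_e\le18^\circ+84^\circ y_e.\tag{4.5}$$

Third, by Heron's formula $16|T|^2$ is a quadratic form of signature $(1,2)$ in $a^2,b^2,c^2$. So $\omega(T)=\sqrt{16|T|^2/12}-\frac12$ is a concave function of $(v_a,v_b,v_c)$. A linear lower bound on a polytope need only be checked at the vertices. The following values will be used.

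| $v_av_bv_c$ | 001 | 011 | 012 | 111 | 113 | 022 | 023 | 222 | 223 | 033 | 333 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $16\lvert T\rvert^2$ | 4 | 7 | 8 | 12 | 16 | 11 | 12 | 27 | 32 | 15 | 48 |

*Case 1: $C>90^\circ$ and $b<\sqrt2$.* Here $\eta_c=\gamma/2$. By (4.3), $|\alpha-\eta_c|=|\beta-\eta_c|=(B-A)/2\le\varepsilon_b/2$. Thus $N_1\le0.76\varepsilon_a+1.38\varepsilon_b$, and $kN_1\le\omega(T)-t(C)$ by Lemma 3.1.

*Case 2: $C>90^\circ$ and $b\ge\sqrt2$.* As the circumradius is less than 1, we have $30^\circ<A<45^\circ<B<60^\circ$, $C<105^\circ$, $a<\sqrt2$, and $s:=v_b-1\in[0,1]$. The side $c$ is ordinary, with $\eta_c=9^\circ$. By (4.5),
$$N_1-t_b/k\le9^\circ v_a+9^\circ+\psi_b+\max(\eta_b,21^\circ)\le39^\circ+9^\circ v_a+30^\circ s.$$
Multiplied by $k$, this is at most $0.247+0.057v_a+0.19s$. That is less than
$$0.288+0.32v_a+0.177s\le ab\sin105^\circ/\sqrt3-\tfrac12\le\omega(T).$$

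*Case 3: $C\le90^\circ$, $b<\sqrt2$, $c$ is ordinary, and $B\le60^\circ$.* It suffices to prove $N_1\le t(C)/k+1.38(\varepsilon_a+\varepsilon_b)$. We have $\eta_a\le\eta_b\le\eta_c$ and $\beta\ge0$. Also $2(\alpha-\eta_c)=(B-A)+(\gamma-2\eta_c)$ and $2(\beta-\eta_c)\le\gamma-2\eta_c$. Resolving the maxima in $N_1$ gives
$$N_1\le\eta_a+\eta_b+\max\{B-A+\eta_a,\ \gamma-2\eta_c+\eta_b,\ 2\eta_c-\gamma,\ \eta_b+\eta_c\}.$$
The claim now follows from the three inequalities
$$B-A\le\varepsilon_b+t(C)/k,\qquad\gamma-2\eta_c\le t(C)/k,\qquad\eta_c\le0.33\gamma+0.38(\varepsilon_a+\varepsilon_b),$$
together with $t(C)/k\ge0.4\gamma$.

The first inequality follows from (4.3), $B-A\le\gamma$, and
$$\gamma(1-\tan(C/2))\le\gamma(0.423-0.666\gamma)\le0.797\gamma(1-\gamma)\le t(C)/k.$$
For the second, note that $\min(v_c,1)\ge1-2\cos C$. The function $t(C)/k+18^\circ(1-2\cos C)-\gamma$ is concave on $[60^\circ,90^\circ]$. It vanishes at $60^\circ$ and exceeds $0.2^\circ$ at $90^\circ$. The third inequality follows from Lemma 3.1(i).

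*Case 4: as in Case 3, but $B\ge60^\circ$.* With $R$ the circumradius, $c^2-b^2=4R^2\sin A\sin(C-B)\le4\alpha$. Hence $0\le\eta_c-\eta_b\le\alpha$, and
$$N_2\le\alpha+9^\circ(2v_a+v_b+v_c)=\alpha+9^\circ(3a^2-4+4|T|\cot A).$$
Write $\sqrt3\cot A=1+2w$ with $0\le w\le1$. Since $B,C\ge60^\circ$, we have $|T|\ge\frac{\sqrt3}4a^2(1+w)$.

In the resulting lower bound for $\omega(T)-kN_2$, the coefficient of $|T|$ exceeds $0.76$. After the bound for $|T|$ is substituted, the coefficient of $a^2$ is positive. We may thus put $a=1$, and obtain
$$\omega(T)-kN_2\ge \tfrac12w-k\alpha-0.0569(3w+2w^2).$$
Now $d\alpha/dw=\frac{\sqrt3}2(1+w+w^2)^{-1}\le\frac{\sqrt3}2(1-\frac23w)$. So $k\alpha\le0.3136(w-w^2/3)$, and the right side is at least $w(0.0157-0.0093w)\ge0$.

*Case 5: $C\le90^\circ$, $b<\sqrt2$, and $c$ is special.* Here $|\alpha-\eta_c|+|\beta-\eta_c|=\max(B-A,\Gamma_c-C)$. We have
$$\sin(B-A)=\frac{(b^2-a^2)\sin C}{c^2}\le\frac{v_b}2,\qquad y_c+\cos C\le\frac{v_c-1}2+\frac{1+v_a+v_b-v_c}2=\frac{v_a+v_b}2.$$
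Moreover, $\Gamma_c-C=\arcsin y_c+\arcsin(\cos C)$, and $\arcsin x\le60^\circ x$ on $[0,\frac12]$. So both $B-A$ and $\Gamma_c-C$ are at most $30^\circ(v_a+v_b)$. Therefore
$$kN_1\le k\big(\eta_a+2\eta_b+30^\circ(v_a+v_b)\big)\le0.2465v_a+0.3033v_b.$$
The first five entries of the table are the vertices of the polytope $0\le v_a\le v_b\le1\le v_c\le1+v_a+v_b$. They give
$$\omega(T)\ge0.077+0.236v_a+0.186v_b+0.052(v_c-1).$$
By concavity, $t_c\ge0.077(1-2y_c)$. Hence $\hat\omega(T)\ge0.129+0.236v_a+0.186v_b\ge kN_1$.

*Case 6: $C\le90^\circ$ and $b\ge\sqrt2$.* Put $s=\min(v_b,2)-1$ and $s'=v_c-1\ge s$. The last ten entries of the table are the vertices of the two parts $v_b\le2$ and $v_b\ge2$ of the polytope
$$0\le v_a\le v_b\le v_c\le\min(3,1+v_a+v_b),\qquad v_b\ge1.$$
They give $\omega(T)/k\ge41.7^\circ+37.3^\circ v_a+23.9^\circ s+6.7^\circ s'$.

Let $\rho=37.3^\circ v_a-\eta_a-\psi_a$. Then $\rho=19.3^\circ v_a$ if $v_a\le1$. If $v_a>1$, then $\rho\ge19.3^\circ-4.7^\circ s$ by (4.5).

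We use $N_2$. Since $\eta_c\ge9^\circ$, $\beta\le\min(\alpha,15^\circ)$, and $\alpha+\beta\le30^\circ$, it suffices to prove
$$\max\{30^\circ+\psi_b,\ \ 6^\circ+\eta_b+\psi_b,\ \ \eta_c+\psi_c,\ \ \alpha+\psi_b+\psi_c\}\le\Theta,\tag{4.6}$$
where
$$\Theta:=41.7^\circ+23.9^\circ s+6.7^\circ s'+\rho\ \ge\ 41.7^\circ+30.6^\circ s+\rho.$$
For the first two terms this follows from (4.5) and $2y_b\le s\le1$.

Next, $y_c\le\cos C$, $2y_c\le s'$, and $2ab\cos C=v_a+v_b-s'$. For $v_b\le2$ these give $y_c\le y_1(1+s+v_a)$. For $v_b>2$ the same bound follows from $\cos C\le a/(2b)$. If $v_a\le1$, then convexity, (4.4), and (4.5) yield
$$\psi_c\le10.8^\circ+13.7^\circ s+\rho,\qquad\eta_c+\psi_c\le41.7^\circ+17.4^\circ s+\rho.\tag{4.7}$$
If $v_a>1$, then (4.7) holds because its right sides exceed $30^\circ$ and $60^\circ$. This settles the third term of (4.6).

For the last term, note that $A=(90^\circ-B)+(90^\circ-C)\ge\cos B+\cos C\ge a/c$. Therefore
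$$\alpha\le60^\circ-(2+s')^{-1/2}\le20.5^\circ+6.7^\circ s'.$$
It is thus enough to have $\psi_b+\psi_c\le21.2^\circ+23.9^\circ s+\rho$.

If $\psi_c\le9^\circ$, this follows from (4.5). If $\psi_b\le9^\circ$ or $s\le0.6$, then $\psi_b\le9^\circ+11.2^\circ s$ by (4.4) and convexity, and it follows from (4.7).

In the remaining situation $s>0.6$, and both $b$ and $c$ are special with $\Gamma_b,\Gamma_c>99^\circ$. Then
$$B-60^\circ+\psi_b\le90^\circ-\tfrac12\Gamma_b-t(\Gamma_b)/k\le30^\circ,$$
because the middle expression is convex in $\Gamma_b$ and at most $30^\circ$ at $99^\circ$ and at $120^\circ$. Likewise $C-60^\circ+\psi_c\le30^\circ$. Adding, $\alpha+\psi_b+\psi_c\le60^\circ<\Theta$. □

## 5. Inequalities along the sides

We now fix one admissible function. Let
$$F(\theta)=\min\{k_1\theta,\ W(\theta),\ k_1(60^\circ-\theta)\}\qquad(0\le\theta\le60^\circ),$$
and extend $F$ to an even function satisfying (4.1).

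We have $W'(30^\circ)=0.0386\ldots$ and $-1.66<W''<0$. For $0\le s\le30^\circ$,
$$W(30^\circ+s)-W(30^\circ-s)=\sin s\,\big(\cos s/\sqrt3-\tfrac12\big)\ge0.$$
Hence, inside $(0,60^\circ)$, $F=W$ exactly on an interval $[30^\circ-s_1,30^\circ+s_2]$ with $0<s_2\le s_1\le0.022$. On this interval $0<W'<0.08$.

By (4.1), $F(90^\circ-s)=F(30^\circ-s)-F(30^\circ+s)$. It follows that $F$ is $k_1$-Lipschitz, and
$$-k_1\le F'\le0.08\ \text{ on }[30^\circ,90^\circ],\qquad 0\le F\le0.184\ \text{ on }[0,60^\circ],\qquad-0.002\le F\le0\ \text{ on }[60^\circ,90^\circ].\tag{5.1}$$
Theorem 4.2, applied to $(k/k_1)F$, gives $|F(\partial T)|\le(k_1/k)\hat\omega(T)$. For an edge $e=(e_1,e_2)$ put $\tilde F(e)=F(e)-\kappa e_1$.

**LEMMA 5.1.** *A side edge of the bottom side satisfies $\omega(e)-F(e)\ge0.008(\varepsilon_e+l_e)$. A side edge of a vertical side satisfies $|\tilde F(e)|\le0.92\,\omega(e)$.*

*Proof.* Let $\theta$ be the angle between $e$ and its side.

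Suppose that $e$ is ordinary. By (4.2), $F(e)$ differs by at most $0.276\varepsilon_e$ from the value of $F$ at the direction of $e$. The first claim follows from $F\le W$ and Lemma 3.1(ii).

The function $F(x)-\kappa\cos x$ is odd about $90^\circ$ and vanishes at $30^\circ$. By (5.1) it is $0.3$-Lipschitz on $[30^\circ,150^\circ]$. By (3.2), its modulus at $90^\circ+\theta$ is at most $0.86W(|\theta|)$. So on a vertical side
$$|\tilde F(e)|\le0.86W(|\theta|)+(0.276+\kappa\sin60^\circ)\varepsilon_e\le0.92\,\omega(e).$$

Suppose now that $e$ is special. From $2\sin(\Gamma_e/2)\le r_e\le2\cos\theta$ we get $|\theta|\le60^\circ-\eta_e\le45^\circ$. Put $m=\max(|\theta|,\Gamma_e-90^\circ)$. The endpoints of $e$ and the circumcentre of its obtuse triangle lie in $Q$. So the midpoint of $e$ is at distance at least $\frac12r_e\cos\theta\tan m$ from the side. As $r_e\ge\sqrt2$,
$$\omega(e)\ge\frac{\sin2m}{\sqrt3}+\frac{\cos m}{\sqrt2}-\frac12\ge0.207+0.47m,$$
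where the last step uses concavity on $[0,45^\circ]$.

On $[0,90^\circ]$ we have $F(x)\le k_1(60^\circ-x)_+$. On the bottom side this gives
$$F(e)\le k_1\big(\eta_e+\max(\eta_e,|\theta|)\big)\le k_1(30^\circ+m)\le\omega(e)-0.017,$$
which suffices because $\varepsilon_e,l_e\le1$.

On a vertical side, after reversing $e$ if necessary, the two arguments in $F(e)$ lie in $[0,90^\circ]$ and $[90^\circ,180^\circ]$. So $|F(e)|\le0.186$ by (5.1). Also $\kappa|e_1|\le\kappa\sin2|\theta|\le0.423m$. The sum is at most $0.92(0.207+0.47m)$. □

Let $H$ be the first component of $V_F$. It is even and $60^\circ$-periodic, and
$$H(\theta)=\frac{F(\theta)\sin(60^\circ-\theta)+F(60^\circ-\theta)\sin\theta}{\sin60^\circ}\qquad(0\le\theta\le60^\circ).\tag{5.2}$$
We compare it with the even $60^\circ$-periodic function $h$ given by
$$h(\theta)=\frac{k_0\theta\cos(30^\circ-\theta)}{\cos30^\circ}\quad(0\le\theta\le15^\circ),\qquad h(30^\circ-\theta)=\kappa-h(\theta).$$
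The choice of $k_0$ makes $h(15^\circ)=\kappa/2$. On $(0,30^\circ)$ we have $k_0\le h'\le0.433$.

**LEMMA 5.2.** *We have $H\ge h$, with equality only at the multiples of $30^\circ$. Moreover, $V_F(30^\circ)=(\kappa,0)$ and $H(30^\circ+s)=\kappa+O(s^2)$.*

*Proof.* Put $f(\theta)=h(\theta)\cos30^\circ/\cos(30^\circ-\theta)$. By (5.2) it is enough to show that $f(\theta)<\min(F(\theta),F(60^\circ-\theta))$ on $(0,30^\circ)$.

For $\theta\le15^\circ$ this reads $k_0\theta<k_1\theta$. For $\theta=30^\circ-s$ with $0<s\le15^\circ$,
$$f'(\theta)=k_0\big(\cos30^\circ+\tfrac12\tan s+\tfrac12s\sec^2s\big)-W(30^\circ)\sec s\tan s.$$
This increases with $s$ from $k_0\cos30^\circ>0.31$ to $k_0$. Thus $f(\theta)\le k_0\theta$, and
$$f(\theta)\le W(30^\circ)-0.31s<W(30^\circ)-0.04s-0.83s^2\le W(30^\circ\pm s).$$

Finally, $F(30^\circ)=\kappa\cos30^\circ$ and $F(90^\circ)=0$. Near $30^\circ$ the function $H$ is smooth and symmetric about $30^\circ$. □

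## 6. A global bound

### 6.1. Changes of orientation

The next lemma shows that admissible functions detect every change of $h$, with a small factor to spare.

**LEMMA 6.1.** *For all $\theta_1,\theta_2$ and every unit vector $\tau$ there is an admissible $G$ with*
$$\big(V_G(\theta_2)-V_G(\theta_1)\big)\cdot\tau\ge(k/k_0)\,|h(\theta_2)-h(\theta_1)|.$$

*Proof.* We may assume $\theta_2=\theta_1+\phi$ with $0<\phi\le30^\circ$. Put $\phi'=60^\circ-\phi$ and $\zeta=e^{i\pi/3}$, and identify the plane with $\mathbb C$. Let $\mathcal K$ be the hexagon of real linear functionals $\ell$ with $|\ell(\zeta^j)|\le k$ for all $j$.

Given $\ell_1,\ell_2\in\mathcal K$, define functionals $G_\theta$ as follows. Put $G_{\theta_1}(v)=(\phi\ell_1+\phi'\ell_2)(\zeta^{-2}v)$. Let $dG_\theta/d\theta$ be $\ell_1$ on $(\theta_1,\theta_2)$ and $\ell_2$ on $(\theta_2,\theta_1+60^\circ)$. Since $\zeta-1=\zeta^2$, the rule $G_{\theta+60^\circ}(v)=G_\theta(\zeta v)$ extends this family continuously.

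Then $G(\theta)=G_\theta(1)$ is admissible, and $V_G(\theta)\cdot v=G_\theta(e^{-i\theta}v)$. With $\tau'=\zeta^{-2}e^{-i\theta_1}\tau$ we obtain
$$\big(V_G(\theta_2)-V_G(\theta_1)\big)\cdot\tau=\phi\,\ell_1\big((e^{i\phi'}-1)\tau'\big)+\phi'\,\ell_2\big((e^{-i\phi}-1)\tau'\big).$$
The directions of the two arguments differ by $210^\circ$. At two unit vectors with this property, the values of the support function of $\mathcal K$ have sum at least $k(1+2/\sqrt3)$. Also $\phi'\sin(\phi/2)\ge\phi\sin(\phi'/2)$. So the right side can be made at least $(k/k_0)\sigma(\phi)$, where
$$\sigma(\phi)=2k_0(1+2/\sqrt3)\,\phi\sin(30^\circ-\phi/2).$$

For $\phi\le27^\circ$ we have $\sigma(\phi)\ge0.44\phi$. On $[27^\circ,30^\circ]$ we have $\sigma'<0.1$, and $\sigma(30^\circ)=\kappa$. On the other hand, the bounds on $h'$ give
$$|h(\theta_2)-h(\theta_1)|\le\min\{0.433\phi,\ \kappa-k_0(30^\circ-\phi)\}\le\sigma(\phi).\qquad\square$$

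### 6.2. Summation over the square

For an edge of direction $\theta$ put $z_e=e^{6i\theta}$. On the Voronoi region of each point of $X$, let $z=z_e$ for some edge $e$ at that point. Let $\delta_T=\varepsilon_a+\varepsilon_b+\varepsilon_c$.

Any two sides of $T$ satisfy $|z_e-z_f|\lesssim\delta_T$. Except for $O(1)$ points near the corners, all edges at a point are linked through the triangles at that point. Hence the total variation of $z$ satisfies
$$|Dz|(Q)\lesssim1+\sum\varepsilon_e.\tag{6.1}$$
In the band $Q'=[0,L]\times[L/4,3L/4]$ the term 1 can be omitted for large $L$.

Let $\chi$ be a fixed smooth function on $[0,1]^2$. Write $\chi_e$ and $\chi_T$ for its values at $x/L$, where $x$ is the midpoint of $e$ or the centroid of $T$. Let $V=V_G(\theta_T)$, where $\theta_T$ is the direction of a side of $T$. On the sides of $T$ we have $G(e)=V\cdot e+O(\delta_T)$. Green's formula on each triangle gives
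$$\sum_{\text{side edges}}\chi_eG(e)-\sum_T\chi_TG(\partial T)=\sum_T\Big[\frac{|T|}L(V_2\partial_1\chi-V_1\partial_2\chi)+O\Big(\frac{\delta_T}L+\frac{|V|}{L^2}\Big)\Big].\tag{6.2}$$
Triangles on which $\chi$ is constant contribute nothing to the right side. The same formula holds for $\tilde F$, with $V=V_F-(\kappa,0)$. Note that $\tilde F(\partial T)=F(\partial T)$.

Let $\omega^*$ be the cost of a cell minus $\kappa$ times the length of its base on a horizontal side of $Q$, if it has one. By (3.1), $\sum\omega^*=D(X)-2\kappa L$.

Let $E$ be the sum of all costs, except that $\omega(e)-F(e)$ is used on the bottom side and $\omega(e)-F(-e)$ on the top side. By Lemmas 3.1 and 5.1, all terms of $E$ are nonnegative, and $\sum\varepsilon_e+\sum l_e\lesssim E$.

Suppose that $|\chi|\le1$, with $\chi=1$ on the bottom edges and $\chi=-1$ on the top edges. Theorem 4.2 and Lemma 5.1 give
$$\sum\omega^*\ \ge\ \Big(1-\frac{k_1}k\Big)E+\sum_{\text{side edges}}\chi_e\tilde F(e)-\sum_T\chi_T\tilde F(\partial T).\tag{6.3}$$
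For the corner cells we have used $\omega^*\ge\omega/2$.

We need the following standard facts about functions of bounded variation (BV) on a rectangle [1, Ch. 3].

- Bounded sets of BV are precompact in $L^1$, and BV functions have traces on the boundary.
- If $\bar f$ is the mean of $f$, then $\|f-\bar f\|_{L^2}+\|f-\bar f\|_{L^1(\text{boundary})}\lesssim|Df|$. The constant depends only on the shape of the rectangle.
- For $\Phi\in C^1$, the diffuse part of $D\Phi(f)$ is $\nabla\Phi(f)$ times the diffuse part of $Df$. The jump part has density $(\Phi(f^+)-\Phi(f^-))\nu$ on the jump set of $f$, where $\nu$ is the unit normal.

**THEOREM 6.2.** *Consider a sequence of saturated packings with $L\to\infty$ and $D(X)\le2\kappa L+O(1)$. After passing to a subsequence and possibly interchanging the coordinates, we have*
$$E\lesssim D(X)-2\kappa L,\qquad\sum_e|z_e+1|^2=O(1).$$

*Proof. Step 1: passing to the limit.* Rescale $Q$ to the unit square. By (6.1) and Lemma 3.1, a subsequence of the functions $z$ converges in $L^1$ to a BV function $e^{6i\theta}$. Put the masses $\hat\omega(T)/L$ and $\omega(e)/L$ at the triangles and the side edges. We may assume that these measures converge weakly to a measure $\mu$ on the closed square. Its total mass is at most $2\kappa$.

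Divide (6.2) by $L$ and use Theorem 4.2. For every admissible $G$ we obtain
$$|\operatorname{curl}V_G(\theta)|\le\mu\quad\text{in the open square}.\tag{6.4}$$

Next take $G=F$ and $\chi=\chi_1(x_1)\chi_2(x_2/\delta)$. Here $0\le\chi_1,\chi_2\le1$, the support of $\chi_1$ lies in $(0,1)$, and $\chi_2$ has compact support with $\chi_2(0)=1$. Use Lemma 5.1, and let first $L\to\infty$ and then $\delta\to0$. This shows that the $\mu$-measure of the open bottom side is at least the integral of the trace of $H(\theta)$ over it. By rotation, the same holds on the top side, and with $H(\theta+30^\circ)$ on the vertical sides.

*Step 2: the interior.* Put $g=h(\theta)$. We claim that $\mu\ge(k/k_0)|Dg|$ in the open square. Mollifying $h$ preserves Lemma 6.1 and the bound $|h'|\le0.433$. By lower semicontinuity, it suffices to prove the claim with a smooth $h$.

On the jump set, the claim follows from Lemma 6.1 and from (6.4) for a countable dense family of $G$. Here $\tau$ is the tangent of the jump set.

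For the diffuse part, fix $\theta_0$. Choose a smooth $60^\circ$-periodic $f$ with $f'(\theta_0)=\frac12$, $-0.05\le f'\le\frac12$, and $|f|\le0.05$. For every $\phi$, the function
$$G(x)=f(x)\cos(x-\phi)-\tfrac14\sin(x-\phi)$$
is admissible, and $V_G=f\cdot(\cos\phi,\sin\phi)+\text{const}$. Thus (6.4) gives $|Df(\theta)|\le\mu$. Letting $\theta_0$ run through a countable dense set, we see that $\mu$ dominates one half of the diffuse variation of $\theta$. Since $0.433\,k/k_0<\frac12$, the claim follows.

*Step 3: the limit is constant.* Let $d$ be the distance from the pair of corners $(0,0)$ and $(1,1)$. Its counterclockwise derivative is $1$ on the horizontal sides and $-1$ on the vertical sides, and $|\nabla d|\le1$. Green's formula gives $\int_{\rm vert}g-\int_{\rm hor}g\le|Dg|$. By Lemma 5.2 and $h(\theta+30^\circ)=\kappa-h(\theta)$,
$$2\kappa\ \ge\ \int_{\rm hor}H(\theta)+\int_{\rm vert}H(\theta+30^\circ)+\frac k{k_0}|Dg|\ \ge\ 2\kappa+\Big(\frac k{k_0}-1\Big)|Dg|.$$
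So $g$ is constant. The equality case of Lemma 5.2 shows that $\theta\equiv0$ or $\theta\equiv30^\circ$ modulo $60^\circ$. After interchanging the coordinates if necessary, $\theta\equiv30^\circ$.

*Step 4: the precise estimate.* Return to the original scale and put $J=\|z+1\|_{L^2(Q')}$. By Step 3, $J=o(L)$.

An edge of a vertical side has $|z_e+1|\lesssim\omega(e)$ by (3.2) and Lemma 3.1(ii). So both $|Dz|(Q')$ and the $L^1$ norm of $z+1$ on the left side of $Q'$ are $O(E)$. The Poincaré inequality stated above gives $J\lesssim E$.

Choose $\chi=\chi(x_2)$ with $|\chi|\le1$, equal to $1$ for $x_2\le\frac13$ and to $-1$ for $x_2\ge\frac23$. Apply (6.2) to $\tilde F$. By Lemma 5.2, $|V_1|\lesssim|e^{6i\theta_T}+1|^2$ and $|V|\lesssim|e^{6i\theta_T}+1|$. The right side of (6.2) is therefore
$$O\big((J^2+J+E)/L\big)=o(1)\,E.$$
Now (6.3) gives the first assertion. In particular $E=O(1)$. The second assertion follows from (6.1), the Poincaré inequality on $Q$, and $J=O(1)$. □

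**THEOREM 6.3.** *There is an $L_0$ such that*
$$N(L)\le\frac2{\sqrt3}L^2+\Big(1+\frac1{\sqrt3}\Big)L+1\qquad\text{for all }L\ge L_0.$$

*Proof.* Otherwise there are saturated packings with $L\to\infty$ and $D(X)<2\kappa L$. Theorem 6.2 then gives $E<0$, which is impossible. □

**COROLLARY 6.4.** *If $3p^2-q^2\in\{2,3,8,12\}$ and $p$ is sufficiently large, then $N(L_{p,q})=n_{p,q}$. The coefficient $1+1/\sqrt3$ in Theorem 6.3 cannot be decreased.*

*Proof.* By (2.1), the bound of Theorem 6.3 equals $\frac12(pq+p+q)+1+\Delta/(8\sqrt3)+o(1)$. For $\Delta=8,12$ both $p$ and $q$ are even, and this is $n_{p,q}+\Delta/(8\sqrt3)+o(1)$. For $\Delta=2,3$ it is $n_{p,q}+\frac12+\Delta/(8\sqrt3)+o(1)$. In each case it is eventually less than $n_{p,q}+1$.

The substitution $(p,q)\mapsto(2p+q,3p+2q)$ preserves $\Delta$, so there are arbitrarily large solutions. This gives the second statement. □

## 7. Eliminating local defects

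From now on $3p^2-q^2=8$, $L=L_{p,q}$, and $n=n_{p,q}$. Reduction modulo 4 shows that $p$ and $q$ are even, and then $\gcd(p,q)=2$. Let
$$\Lambda=\{(i\sqrt3/2,\ j/2):i+j\text{ even}\}.$$
The unit vectors of this hexagonal lattice have the directions $30^\circ+60^\circ j$. For a vector $e$, let $e^0$ be a nearest one of them.

**LEMMA 7.1.** *Consider a sequence of saturated packings $X$ in $[0,L_{p,q}]^2$ with $|X|\ge n$ and $p\to\infty$. After passing to a subsequence and possibly interchanging the coordinates, $|X|=n$, and $X$ can be labelled by the points of $\Lambda$ with $0\le i\le p$, $0\le j\le q$ so that*
$$\sum|e-e^0|^2\to0.$$
*The sum is over the vectors $e$ that join points with neighbouring labels, and $e^0$ is the difference of the labels.*

*Proof.* By (2.1), Theorem 6.2 applies, and $E=O(1)$. Put $d_e=|e-e^0|+l_e$, where $l_e=0$ if $e$ is not a side edge. Then
$$\sum\varepsilon_e+\sum l_e+\sum d_e^2=O(1).\tag{7.1}$$

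*Step 1: regular places.* Fix a small absolute constant $d_0>0$, and call an edge *bad* if $d_e>d_0$. We claim that, away from the bad edges and the corners, the points and cells of $X$ are slightly distorted copies of those of a translate of $\Lambda$. Near a side, this translate is cut off along a line through lattice points.

Indeed, the triangles are nearly equilateral, so six of them meet at an interior vertex. Along a horizontal side, the side edges make angles near $\pm30^\circ$ with the side, and each has one endpoint near the side. They therefore form the zigzag of $\Lambda$.

Along a vertical side, the angles are near $0$ or $\pm60^\circ$. Suppose that a side edge $P_0P_1$ had the second type, with $P_0$ near the side. The other side edge $P_1P_2$ at $P_1$ would have to return to the side. Then $P_2$ would be close to the point of the side that is equidistant from $P_0$ and $P_1$. This is impossible, since $P_0$ and $P_1$ are nearest to that point. The claim follows.

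By (7.1), the number of bad edges is bounded. Along a subsequence we can choose a bounded number of *centres* with the following properties.

- The four corners are centres, and the mutual distances of the centres tend to infinity.
- Each centre lies on $\partial Q$, or its distance from $\partial Q$ tends to infinity.
- All bad edges, and one longest edge, lie within a fixed distance $\rho_0$ of the centres.

*Step 2: a provisional labelling.* Consider the circles of radii $\rho_0+20j$, $j\ge1$, about a centre. The $j$th circle has $O(j)$ edges within distance 10. Since $\sum1/j$ diverges, (7.1) and the Cauchy–Schwarz inequality give a bounded $j$ for which these edges have $\sum d_e\le d_0$.

Along that circle, $X$ is within $O(d_0)$ of a single translate of $\Lambda$. Move this translate by $O(d_0)$ so that it has points on each side of $Q$ met by the circle. Replace the part of $X$ inside the circle by the corresponding part of the translate in $Q$. Do this at all centres, and call the result $Y$. It need not be a packing.

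Everywhere, including the sides and corners, $Y$ is locally a slightly distorted piece of $\Lambda$. As $Q$ is simply connected, summing the vectors $e^0$ along paths defines a map from $Y$ to a translate of $\Lambda$. It sends the points along the four sides to four lines bounding a rectangle. It is a local isomorphism, also at the boundary. Hence it is a covering of the rectangle, and so a bijection. Thus $Y$ is labelled by
$$\Lambda'=\{(i\sqrt3/2,\ j/2):\ 0\le i\le p',\ 0\le j\le q',\ i+j\equiv\iota\ (\mathrm{mod}\ 2)\}$$
for some integers $p',q'$ and some $\iota\in\{0,1\}$. The sides of the rectangle $\mathcal R=[0,p'\sqrt3/2]\times[0,q'/2]$ are comparable to $L$.

*Step 3: the displacement.* Let $\lambda+u(\lambda)$ be the point with label $\lambda$. Interpolate $u$ affinely on the equilateral lattice triangles and on the flat triangles along the horizontal sides. At an unoccupied corner of $\mathcal R$, extend it with bounded gradient.

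For every edge, $2(e-e^0)\cdot e^0=|e|^2-1-|e-e^0|^2$. Three such numbers determine the symmetric gradient of $u$ on an equilateral triangle. On a flat triangle it is controlled by the four equilateral triangles at the apex. By (7.1), $\|\operatorname{sym}\nabla u\|_{L^1(\mathcal R)}=O(1)$.

We use the Korn–Poincaré and trace inequalities for functions of bounded deformation [7, Ch. II], [2]. They provide an affine map $u_0$ with skew-symmetric gradient such that
$$\|u-u_0\|_{L^2(\mathcal R)}+\|u-u_0\|_{L^1(\partial \mathcal R)}\lesssim\|\operatorname{sym}\nabla u\|_{L^1(\mathcal R)}.$$
The constant is scale invariant and uniform for bounded aspect ratios.

By (7.1), the normal component of $u$ has bounded $L^1$ norm on the left and bottom sides. Hence $u_0=O(1/L)$ on $\mathcal R$, and
$$\sum_\lambda|u(\lambda)|^2=O(1).\tag{7.2}$$
On the other two sides, the trace estimate gives $L-p'\sqrt3/2=O(1/L)$ and $L-q'/2=O(1/L)$. By (2.1), $p'=p$ and $q'=q$. Consequently $|\Lambda'|=n-\iota$.

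*Step 4: counting near a centre.* Fix a small $\epsilon>0$. Surround the replaced region by nested disjoint arcs of lattice hexagons. Each arc is either closed or has its ends at points of $\Lambda'$ on $\partial \mathcal R$. The $j$th arc has $O(j)$ vertices. By (7.2), one of them, $\Pi$, satisfies $\sum_{\lambda\in\Pi}|u(\lambda)|\le\epsilon$. Its radius can be taken larger than any prescribed number, and bounded independently of $L$.

Consider the cells of the original packing $X$ that are cut off by the edges corresponding to $\Pi$. Let $E_\Pi$ be their contribution to $E$. Let $n_X$ and $n_\Lambda$ be the numbers of points of $X$ and of $\Lambda'$ on or inside the arc.

Apply Euler's formula, as in (3.1), to both regions. Their areas, and their lengths along the sides, differ by $O(\epsilon)+o(1)$. For the lattice, all $\omega^*$ vanish, except that an unoccupied corner has $\omega^*=\frac14$. Hence
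$$\sum_{\text{enclosed}}\omega^*\le n_\Lambda-n_X+\frac\iota4+O(\epsilon)+o(1).$$

No edge of $\Pi$ is special, so (6.3) holds for the enclosed cells alone, with a suitable constant $\chi=\pm1$. Its last two sums reduce to the sum of $\pm\tilde F$ over $\Pi$. This is $O(\epsilon)$, since $\tilde F$ vanishes on the unit vectors of $\Lambda$. Therefore
$$\Big(1-\frac{k_1}k\Big)E_\Pi\le n_\Lambda-n_X+\frac\iota4+O(\epsilon)+o(1),\tag{7.3}$$
with an absolute constant in $O(\epsilon)$.

Since $n_X$ and $n_\Lambda$ are integers, $n_X\le n_\Lambda$ at every centre. Thus $n\le|X|\le|\Lambda'|=n-\iota$. It follows that $\iota=0$, $|X|=n$, and $n_X=n_\Lambda$ at every centre. As $\epsilon$ is arbitrary, (7.3) shows that the part of $E$ within any fixed distance of the centres tends to 0. In particular, $\max\varepsilon_e\to0$.

*Step 5: the final labelling.* Every edge enclosed by $\Pi$ is linked through enclosed triangles to an edge of $\Pi$ or to an edge of a vertical side. The reason is that the edges of a horizontal side all advance in the same direction, and so cannot form a cycle. By (3.2), the enclosed edges thus have $|e-e^0|\le O(\epsilon)+o(1)$. So $|e-e^0|\to0$ within any fixed distance of the centres.

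Now fix one arc $\Pi$ with $\epsilon\le0.1$. Each enclosed point of $X$ lies within $0.1+o(1)$ of an enclosed point of $\Lambda'$. Distinct points get distinct labels, and $n_X=n_\Lambda$. This labels $X$ itself by $\Lambda'$. Estimate (7.2) remains true. The vectors joining points with neighbouring labels satisfy $\sum\varepsilon_e=O(1)$ and $\max\varepsilon_e\to0$, and hence $\sum\varepsilon_e^2\to0$.

Fix an integer $m$. From an endpoint $\lambda$ of such a vector $e$, go $m$ vertical lattice steps to a label $\lambda'$. Within a lattice triangle, the angular deviations of the three sides differ by $O(\delta_T)$. Therefore
$$m|e-e^0|\lesssim|u(\lambda)|+|u(\lambda')|+m\sum_f\varepsilon_f,$$
where $f$ runs over the vectors within distance $m+2$ of $\lambda$. Square, sum over $e$, and use (7.2). This gives $\limsup\sum|e-e^0|^2=O(m^{-2})$, and $m$ is arbitrary. □

## 8. Optimality for the large solutions of $3p^2-q^2=8$

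It remains to exclude small deformations of the pattern. A first-order argument does not suffice, because a chain of touching circles becomes shorter when it buckles. The value 8 is used quantitatively at this point.

**THEOREM 8.1.** *There is a $p_0$ with the following property. Let $p\ge p_0$ and $q$ be positive integers with $3p^2-q^2=8$, and let $n=((p+1)(q+1)+1)/2$. Then*
$$m_n=\sqrt{\frac1{p^2}+\frac1{q^2}}.$$
*The only optimal sets of $n$ points in the unit square are*
$$\{(i/p,\ j/q):\ 0\le i\le p,\ 0\le j\le q,\ i+j\text{ even}\}$$
*and its mirror image in a diagonal of the square.*

*Proof.* We show that, for large $p$, every packing of $n$ points in $[0,L_{p,q}]^2$ is $X_{p,q}$ or its mirror image. These sets contain the four corners, so no smaller square can then hold $n$ points.

Suppose that there is a sequence of other packings with $p\to\infty$. Saturate them and apply Lemma 7.1.

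*Step 1: an identity.* The labels $(i,j)$ are the even points of a grid of $p\times q$ boxes. Each box has one diagonal with even endpoints. We call the corresponding segment between points of $X$ a *bond*. Let $\varphi_e$ be the acute angle between the bond $e$ and the horizontal direction, and put $\xi_e=\varphi_e-30^\circ$. Unless stated otherwise, sums are now over the $pq$ bonds. By Lemma 7.1, $\sum\xi_e^2\to0$ and $\max\varepsilon_e\to0$.

The bonds of a row of boxes form a path across $Q$. Let $U_1$ be the sum, over the $q$ rows, of the distances of the two ends of this path from the vertical sides. Define $U_2$ in the same way for the columns. Since $L=p\cos\varphi_0=q\sin\varphi_0$,
$$\sum r_e\cos\varphi_e=pq\cos\varphi_0-U_1,\qquad\sum r_e\sin\varphi_e=pq\sin\varphi_0-U_2.$$
Consequently
$$S:=\sum\varepsilon_e+U_1\cos\varphi_0+U_2\sin\varphi_0=\sum r_e\big(1-\cos(\varphi_e-\varphi_0)\big)=\big(\tfrac12+o(1)\big)\sum(\varphi_e-\varphi_0)^2.\tag{8.1}$$
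In particular, $S\to0$.

Also $\sum r_e\sin(\varphi_e-\varphi_0)=U_1\sin\varphi_0-U_2\cos\varphi_0$. With (8.1) and (2.1) this gives
$$\sum(\varphi_e-\varphi_0)=O(S),\qquad\sum\xi_e\to1.\tag{8.2}$$

*Step 2: the oscillation of the angles.* An odd interior grid point is surrounded by a quadrilateral of bonds, and we link its opposite sides. An odd boundary point lies in two boxes, and we link their bonds.

These links follow a diagonal billiard path through the odd points. The path never meets a corner, and its period is $\operatorname{lcm}(2p,2q)=pq$. So the links arrange all bonds in a single cycle.

Let $e,e'$ and $f,f'$ be the pairs of opposite sides of a quadrilateral, oriented from left to right. Then $e-e'=f-f'$ for a suitable naming. Project this equation on the directions $\pm30^\circ$ and use the mean value theorem. Since $(1+\cos60^\circ)/\sin60^\circ=\sqrt3$,
$$|\varphi_e-\varphi_{e'}|+|\varphi_f-\varphi_{f'}|\le(\sqrt3+o(1))(\varepsilon_e+\varepsilon_{e'}+\varepsilon_f+\varepsilon_{f'}).$$

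Now let $e,e'$ be linked at a side, and let $l,l'$ be the distances of their outer ends from it. At a vertical side, $r_e\cos\varphi_e+l=r_{e'}\cos\varphi_{e'}+l'$. Hence
$$|\varphi_e-\varphi_{e'}|\le(1+o(1))\big(\sqrt3(\varepsilon_e+\varepsilon_{e'})+2(l+l')\big).$$
At a horizontal side the same bound holds with the coefficients $1/\sqrt3$ and $2/\sqrt3$.

Each bond occurs at two odd points. The numbers $l+l'$ add up to $U_1$ on the vertical sides and to $U_2$ on the horizontal sides. The total variation of $\varphi$ around the cycle is therefore at most $(2\sqrt3+o(1))S$, and
$$\max\varphi_e-\min\varphi_e\le(\sqrt3+o(1))S.\tag{8.3}$$

*Step 3: the vertical neighbours.* The bonds $e,f$ of two vertically adjacent boxes meet at the angle $\varphi_e+\varphi_f$. Their other ends are at distance at least 1. So, with an absolute constant $K$,
$$\xi_e+\xi_f\ge-K(\varepsilon_e+\varepsilon_f).\tag{8.4}$$

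Cut the cycle at the vertical sides into $q$ *passes* of $p$ bonds each. For a pass $P$, let $\tau_P$ be the variation of $\varphi$ plus the sum of the $\varepsilon_e$, both taken over $P$ extended by one bond at each end. Then $\sum_P\tau_P=O(S)$.

Inequality (8.4) applies to the two bonds linked at an end of $P$. Writing $\xi^-=\max(-\xi,0)$, we obtain
$$\max_P\xi^-\lesssim\tau_P,\qquad\max_P|\xi|\le\frac1p\sum_{e\in P}\xi_e+O(\tau_P).$$
By (8.2), it follows that $\sum_P\max_P\xi^-=O(S)$ and $\sum_P\max_P|\xi|=o(1)$.

As $q$ is even, the boxes can be divided into vertically adjacent pairs. The billiard path crosses the two boxes of a pair with opposite slopes. Since $p<q$, a pass consists of at most two straight pieces. Any two passes, equal or not, therefore share a bounded number of pairs. Hence
$$\sum_{\text{pairs}}\big(\xi_e^-|\xi_f|+\xi_f^-|\xi_e|\big)\lesssim\Big(\sum_P\max_P\xi^-\Big)\Big(\sum_P\max_P|\xi|\Big)=o(1)\,S.\tag{8.5}$$

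*Step 4: conclusion.* Let $M=\max\xi_e$. It is positive by (8.2), and it tends to 0. Consider a pair with $\xi_f\le\xi_e$.

If $\xi_f\ge0$, then $\xi_e^2+\xi_f^2\le M(\xi_e+\xi_f)$. Otherwise $\xi_e+\xi_f\in[-w,M]$ with $w=K(\varepsilon_e+\varepsilon_f)$, and
$$\xi_e^2+\xi_f^2=(\xi_e+\xi_f)^2-2\xi_e\xi_f\le M(\xi_e+\xi_f)+w(M+w)+2\xi_f^-|\xi_e|.$$
Summing over the pairs and using (8.5), we get $\sum\xi_e^2\le M\sum\xi_e+o(1)S$.

Let $\bar\xi$ be the mean of the $\xi_e$. By (8.2) and (8.3),
$$\sum(\varphi_e-\varphi_0)^2=\sum(\xi_e-\bar\xi)^2+O(S^2)\le(M-\bar\xi)\sum\xi_e+o(1)S\le(\sqrt3+o(1))S.$$
With (8.1), this gives $S\le(\sqrt3/2+o(1))S$. Thus $S=0$ for large $p$. Then every bond has length 1 and inclination $\varphi_0$, and $U_1=U_2=0$. So $X=X_{p,q}$, contrary to the choice of the sequence. □

## 9. Summary and future work

We determined the optimal packing of $n=((p+1)(q+1)+1)/2$ equal circles in a square, and proved its uniqueness up to symmetry, for every sufficiently large solution of $3p^2-q^2=8$. We also obtained an upper bound for $N(L)$, valid for all sufficiently large $L$, whose linear coefficient is best possible. Both results rest on Theorem 4.2. It implies that turning a hexagonal packing by $30^\circ$ inside the square wastes more room than leaving it unaligned with two of the sides.

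Two questions remain open. First, the thresholds $L_0$ and $p_0$ are not explicit. Theorem 8.1 therefore does not certify any particular instance, such as $n=39$. This would require quantitative versions of §§6 and 7, probably combined with interval computations.

Second, for $3p^2-q^2=2$, that is, for $n=12,120,1512,\dots$, Corollary 6.4 shows only that the sufficiently large squares $[0,L_{p,q}]^2$ cannot hold one more point. These patterns have unoccupied corners, where the term $\frac14$ in (7.3) leaves room for a local rearrangement. Excluding such rearrangements is the main step missing for that family.
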